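# BEST POSSIBLE RATES IN SEQUENTIAL COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The component problem of this paper is the estimation of $\theta\in\Omega$, with squared error loss, from one observation having the discrete exponential density

$$p_\theta(x)=\theta^xh(\theta)g(x),\qquad x=0,1,\dots. \tag{1.1}$$

Here $g>0$ is known and is normalized by $g(0)=1$, so that $h\le1$. The parameter set $\Omega$ is $[0,\beta]$ or $[0,\beta)$ with $0<\beta<\infty$, and the action space is $[0,\beta]$. Let $\rho$ be the radius of convergence of $\sum g(x)\theta^x$, and put

$$w(x)=g(x)/g(x+1),\qquad q(x)=g(x)\beta^x .$$

The problem recurs with arbitrary unknown parameters $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ and independent observations $X_i\sim p_i=p_{\theta_i}$. A sequential compound procedure $\boldsymbol\varphi$ estimates $\theta_i$ by $\varphi_i(X_i)$, where the function $\varphi_i$ is determined by $X_1,\dots,X_{i-1}$. Since the loss is convex, randomization is of no help. Write $R(G)$ for the Bayes envelope and $G_n$ for the empirical distribution of $\theta_1,\dots,\theta_n$. The modified regret and its minimax value are

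$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=n^{-1}\sum_{i=1}^nE(\varphi_i(X_i)-\theta_i)^2-R(G_n),\qquad \mathcal M_n=\inf_{\boldsymbol\varphi}\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi). \tag{1.2}$$

Following work of Samuel (1965) and Swain (1965), Gilliland (1968) studied a truncated sequential version $\boldsymbol\varphi^*$ of the rule of Robbins (1956). His Theorem 3.5 gives $D_n(\boldsymbol\theta,\boldsymbol\varphi^*)=O(n^{-1/2})$ uniformly in $\boldsymbol\theta$ when $\beta<\rho$ and $\sum wq^{1/2}<\infty$.

The sharpest later results known to us concern the Poisson family and do not cover an arbitrary sequence treated sequentially. Building on Brown, Greenshtein and Ritov (2013), Polyanskiy and Wu (2021) showed that the minimax empirical Bayes regret has order $n^{-1}(\log n/\log\log n)^2$. Brick, Han, Martínez León and Shen (2026) obtained that order in the set compound problem, where all $n$ observations are seen before any action is taken. These results do not determine a constant.

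We treat the sequence problem for general $g$ and prove the following.

1. Under exactly the hypotheses of Gilliland's Theorem 3.5, and for the same procedure, $|D_n|=O(n^{-2/3}\log^{1/3}n)$ uniformly in $\boldsymbol\theta$. No procedure can improve the exponent $2/3$ under these hypotheses.

2. For every family with $\rho=\infty$, however irregular, $\boldsymbol\varphi^*$ is minimax up to a factor $n^{o(1)}$. Under a regular variation condition the factor is $1+o(1)$ and $\mathcal M_n$ has an explicit asymptotic value. For the Poisson family,
$$\mathcal M_n\sim\frac{\beta\log^3n}{6n(\log\log n)^2}.$$

3. In no family is $\mathcal M_n$ of smaller order than $n^{-1}\log^2n$. This is the exact order when $w$ is bounded and $\beta<\rho$.

4. With a different procedure the condition $\beta<\rho$ can be dropped. For bounded $w$ the regret is then at most $Cn^{-1}\log^3n$, and for some such families this order is exact. The bound covers the negative binomial family on all of $[0,1)$, where the maximum regret of $\boldsymbol\varphi^*$ does not tend to zero.

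The lower bounds start from the link with the empirical Bayes problem recorded in (1.7) of Gilliland (1968). Let the $\theta_i$ be independent with law $G$, and let $p_G$ and $\psi_G$ be the marginal density and the Bayes rule. Since $ER(G_n)\le R(G)$,

$$n\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi)\ge\sum_{i=1}^n\sum_xp_G(x)\,E_G(\varphi_i(x)-\psi_G(x))^2. \tag{1.3}$$

Square brackets around a statement denote its indicator. The letters $c,C$ denote positive constants that do not depend on $n$ or $\boldsymbol\theta$. Replacing $\theta$ by $\theta/b$ and $g(x)$ by $g(x)b^x$ divides $\beta$, $\rho$ and $w$ by $b$, and divides every regret by $b^2$. We call this rescaling.

Section 2 introduces the estimate of risk on which all the upper bounds rest.

**2. Squared error loss and an unbiased estimate of risk.** The densities (1.1) satisfy

$$w(x)p_\theta(x+1)=\theta p_\theta(x). \tag{2.1}$$

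Hence the observable quadratic

$$\ell_{ix}(a)=a^2[X_i=x]-2w(x)a[X_i=x+1] \tag{2.2}$$

has expectation $p_i(x)\{(a-\theta_i)^2-\theta_i^2\}$. It follows that $nD_n(\boldsymbol\theta,\boldsymbol\varphi)=\sum_xd_x(\boldsymbol\varphi)$, where

$$d_x(\boldsymbol\varphi)=E\sum_{i=1}^n\ell_{ix}(\varphi_i(x))-\min_aE\sum_{i=1}^n\ell_{ix}(a). \tag{2.3}$$

The minimum is attained at the value at $x$ of the Bayes rule against $G_n$, which lies in $[0,\beta]$.

Risk estimates of this kind go back to Hudson (1978). Jana, Polyanskiy, Teh and Wu (2023) minimize them to obtain empirical Bayes rules, and Brick et al. (2026) use the fact that the truncated Robbins rule is such a minimizer. The idea of feeding unbiased loss estimates to a prediction strategy is developed for finite alphabets by Weissman et al. (2007). The next theorem adapts to (2.2) the exponential weighting arguments of Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009).

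THEOREM 2.1. *Let $\beta=1$, and let $B$ be a set of nonnegative integers on which $w\le V$, where $V\ge1$. Let $\mu$ be a positive probability on a countable set of functions $f$ with values in $[0,1]$. Put $\ell_i(f)=\sum_{x\in B}\ell_{ix}(f(x))$ and $\eta=1/(16V)$. Define probabilities $\mu_i$ and functions $f_i$ by*

$$\mu_i(f)\propto\mu(f)\exp\Big\{-\eta\sum_{j<i}\ell_j(f)\Big\},\qquad f_i=\sum_f\mu_i(f)f .$$

*Then for all $n$, $\boldsymbol\theta$ and $f$,*

$$\sum_{i=1}^n\sum_{x\in B}p_i(x)\,E\{(f_i(x)-\theta_i)^2-(f(x)-\theta_i)^2\}\le16V\log(1/\mu(f)). \tag{2.4}$$

PROOF. Let $Y_i(f)=\ell_i(f_i)-\ell_i(f)$, and let $E_i$ denote expectation given $X_1,\dots,X_{i-1}$. Put

$$v_i=\sum_f\mu_i(f)\sum_{x\in B}p_i(x)(f(x)-f_i(x))^2 .$$

Because $f_i$ is the mean of $\mu_i$, we have $\sum_f\mu_i(f)E_iY_i(f)=-v_i$. With $\Delta=f_i-f$,

$$Y_i(f)^2\le8\sum_{x\in B}\Delta(x)^2\{[X_i=x]+w(x)^2[X_i=x+1]\}.$$

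By (2.1), $w(x)^2p_i(x+1)\le Vp_i(x)$ on $B$. Therefore $\sum_f\mu_i(f)E_iY_i(f)^2\le16Vv_i$. Also $|Y_i(f)|\le3V$, and $e^y\le1+y+y^2$ for $|y|\le1$. Thus

$$E_i\sum_f\mu_i(f)e^{\eta Y_i(f)}\le1-\eta v_i+16V\eta^2v_i=1 .$$

This says that $\sum_f\mu(f)\exp\{\eta\sum_{j\le i}Y_j(f)\}$ is a supermartingale starting at $1$. Retaining a single $f$ and applying Jensen's inequality gives $\eta E\sum_1^nY_i(f)\le\log(1/\mu(f))$, which is (2.4). ∎

**3. Rates of convergence in discrete exponential families.**

3.1. *Introduction.* We use the following conditions with the labels of Gilliland (1968), who states them in terms of $p_\beta=h(\beta)q$.

$$\begin{aligned}
&\text{(A1)}\quad\Omega=[0,\beta],\ \text{so that}\ \textstyle\sum q<\infty;\\
&\text{(A2)}\quad\textstyle\sum q^{1/2}<\infty;\qquad\text{(A2}^+)\quad\beta<\rho;\\
&\text{(A3)}\quad\textstyle\sum(wq)^{1/2}<\infty;\qquad\text{(A3}^-)\quad\sum wq<\infty;\qquad\text{(A3}')\quad\sum wq^{1/2}<\infty.
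\end{aligned}$$

Some results need only the following weakening of (A1):

$$\text{(A0)}\quad\Omega=[0,\beta]\text{ or }[0,\beta),\ \text{and } q(x)\le C(1+x)^s\text{ for some }s\ge0 .$$

Let $N_i(x)=\sum_{j\le i}[X_j=x]$ and $S_n(x)=EN_n(x)$, so that $S_n(x)\le nq(x)$. Gilliland's procedure and the untruncated procedure of Robbins are

$$\varphi_i^*(x)=\Big\{\frac{w(x)N_{i-1}(x+1)}{N_{i-1}(x)}\wedge\beta\Big\}[N_{i-1}(x)>0],\qquad\varphi_i^R(x)=\frac{w(x)N_{i-1}(x+1)}{N_{i-1}(x)+1}. \tag{3.1}$$

The second does not use $\beta$, and for it we admit all nonnegative actions. The bounds will be expressed through $\lambda(s)=\log(1+e^8s)$ and

$$\Lambda_b(t)=b\sum_{x\ge0}w(x)\log\{1+t\,g(x+1)b^{x+1}\},\qquad 0<b\in\Omega. \tag{3.2}$$

The function $\Lambda_b$ is finite, increasing and concave, and $\Lambda_b(0)=0$.

An example shows why another procedure is needed when (A2$^+$) fails.

EXAMPLE 3.1. If $\theta_i\equiv\theta$, then $R(G_n)=0$, while $\varphi_i^*(X_i)=0$ whenever the value $X_i$ has not occurred before. Hence

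$$D_n(\boldsymbol\theta,\boldsymbol\varphi^*)\ge\theta^2\sum_xp_\theta(x)(1-p_\theta(x))^n .$$

For $g(x)=(1+x)^{-a}$ with $a>1$ and $\theta=\beta=1$, the terms with $x\ge(2n)^{1/a}$ give $D_n\ge cn^{-1+1/a}$. For the negative binomial family $g(x)=\binom{a+x-1}{x}$ on $\Omega=[0,1)$, we have $\max_xp_\theta(x)\to0$ as $\theta\to1$. So $\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi^*)=1$ for every $n$. In both cases (A0) holds and $w$ is bounded.

3.2. *Upper and lower bounds for the modified regret.* The first two propositions treat one value of $x$ at a time. In their proofs we abbreviate

$$w=w(x),\quad N_i=N_i(x),\quad M_i=N_i(x+1),\quad S=EN_n,\quad T=EM_n,\quad v=\beta w+\beta^2,$$

$$\ell_i=\ell_{ix},\qquad L_i(a)=\sum_{j\le i}\ell_j(a)=N_ia^2-2wM_ia .$$

By (2.1), $wT\le\beta S$. If $S=0$ then $d_x=0$, so we assume $S>0$. The minimizer of $EL_n$ is then $\psi=wT/S$. Put $H_k=\sum_{j=1}^kj^{-1}$. For a nonnegative integer variable $N$ with mean $s$,

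$$EH_N\le\log(1+s)+(s\wedge1),\qquad\log(1+s)+7(s\wedge1)\le\lambda(s). \tag{3.3}$$

The first inequality follows from $H_k\le[k\ge1]+\log(1+k)$ and Jensen's inequality. The second follows from $2e^7<e^8$ and, for $s\le1$, the convexity of $(1+s)e^{7s}$.

The source of the improvement over $n^{-1/2}$ is that the distance from $\varphi_i^*$ to the Bayes rule is never estimated. Instead, the telescoping argument of Hannan (1957) for following the leader is applied to the observable losses (2.2). For that argument with fully observed losses, see also Cesa-Bianchi and Lugosi (2006), Section 3.2.

PROPOSITION 3.1. *Under* (A1), *for all $n$ and $\boldsymbol\theta$,*

$$n|D_n(\boldsymbol\theta,\boldsymbol\varphi^*)|\le\sum_x\{\beta w(x)\lambda(S_n(x+1))+\beta^2\lambda(S_n(x))\}. \tag{3.4}$$

PROOF. Let $a_i=\varphi_i^*(x)$ if $N_{i-1}>0$, and $a_i=\beta$ otherwise. Then $a_i$ minimizes $L_{i-1}$ over $[0,\beta]$. Let $d$ be the quantity (2.3) formed with the $a_i$. We have

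$$|d_x(\boldsymbol\varphi^*)-d|\le\beta^2\sum_iP(X_i=x,\ N_{i-1}=0)\le\beta^2(S\wedge1). \tag{3.5}$$

Put $\sigma_i=L_i(a_i)-L_i(a_{i+1})\ge0$. Telescoping gives $\sum_1^n\ell_i(a_i)=\sum_1^n\sigma_i+L_n(a_{n+1})$. Hence

$$d=E\sum_1^n\sigma_i-\gamma,\qquad\gamma=E\max_{0\le a\le\beta}\{L_n(\psi)-L_n(a)\}\ge0 . \tag{3.6}$$

We first bound the $\sigma_i$. For $a\in[0,\beta]$ the minimizing property gives $L_{i-1}'(a_i)(a-a_i)\ge0$, so

$$L_i(a)-L_i(a_i)\ge N_i(a-a_i)^2+\ell_i'(a_i)(a-a_i).$$

Thus $\sigma_i\le\beta|\ell_i'(a_i)|$, and $\sigma_i\le\ell_i'(a_i)^2/(4N_i)$ when $N_i>0$. There are four cases.

- If $X_i\notin\{x,x+1\}$, then $\sigma_i=0$.
- If $X_i=x$, then $\sigma_i\le\beta^2/N_i$.
- If $X_i=x+1$ and $a_i=\beta$, then $a_{i+1}=\beta$ and $\sigma_i=0$.
- If $X_i=x+1$ and $a_i<\beta$, then $\beta N_i>w(M_i-1)$. So $\sigma_i\le w^2/N_i\le\beta w/(M_i-1)$ when $M_i\ge2$, and $\sigma_i\le2\beta w$ when $M_i=1$.

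On every sample path, therefore, $\sum\sigma_i\le\beta^2H_{N_n}+\beta w(H_{M_n}+2[M_n\ge1])$. By (3.3),

$$E\sum\sigma_i\le\beta^2\{\log(1+S)+(S\wedge1)\}+\beta w\{\log(1+T)+3(T\wedge1)\}. \tag{3.7}$$

To bound $\gamma$, let $Z=wM_n-\psi N_n$. Then $EZ=0$, and independence gives $EZ^2\le w^2T+\psi^2S\le vS$. Moreover,

$$L_n(\psi)-L_n(a)=2Z(a-\psi)-N_n(a-\psi)^2 .$$

This is at most $2Z^2/S$ when $N_n\ge S/2$, and is always at most $2\beta|Z|$. By Chebyshev's inequality $P(N_n<S/2)\le4/S$. The Schwarz inequality now gives $\gamma\le2v+4\beta v^{1/2}\le6v$.

Since $EL_n(\psi)\le0$ and $-L_n(a)\le2\beta wM_n$, we also have $\gamma\le2\beta wT\le2\beta^2S$. Use this bound if $S\wedge T\le1$, and the preceding one otherwise. In either case

$$\gamma\le6\beta w(T\wedge1)+6\beta^2(S\wedge1). \tag{3.8}$$

Relations (3.3) and (3.5)–(3.8) give $|d_x(\boldsymbol\varphi^*)|\le\beta w\lambda(T)+\beta^2\lambda(S)$. Summing over $x$ proves (3.4). ∎

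PROPOSITION 3.2. *Under* (A1), *for all $n$ and $\boldsymbol\theta$,*

$$nD_n(\boldsymbol\theta,\boldsymbol\varphi^R)\le\sum_x(\beta w(x)+\beta^2)\lambda(S_n(x)).$$

PROOF. Now $a_i=\varphi_i^R(x)$ minimizes $a^2+L_{i-1}(a)$ over the line. Telescoping as before,

$$\sum_1^n\ell_i(a_i)=\sum_1^n\sigma_i+\min_a\{a^2+L_n(a)\},\qquad\sigma_i=\frac{w^2[X_i=x+1]}{N_{i-1}+1}+\frac{a_i^2[X_i=x]}{N_{i-1}+2}.$$

The expected minimum is at most $-\psi^2S^2/(S+1)$, whereas $EL_n(\psi)=-\psi^2S$. Hence $d_x(\boldsymbol\varphi^R)\le E\sum\sigma_i+\beta^2(S\wedge1)$.

Write $N=N_{i-1}$ and $M=M_{i-1}$. For any $\Phi\ge0$,

$$E\{wM\Phi(N,M)\}\le\beta E\{N\Phi(N-1,M+1)\}. \tag{3.9}$$

To see this, let $N^{(j)},M^{(j)}$ be the counts with $X_j$ omitted, and put $e_j=E\Phi(N^{(j)},M^{(j)}+1)$. The two sides of (3.9) are $\sum_{j<i}wp_j(x+1)e_j$ and $\beta\sum_{j<i}p_j(x)e_j$, so (2.1) applies. Two uses of (3.9) give

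$$E\frac{w^2M^2}{(N+1)^2(N+2)}\le\beta E\frac{w(M+1)[N\ge1]}{N(N+1)}\le\beta wE\frac{[N\ge1]}{N(N+1)}+\beta^2E\frac{[N\ge2]}{N-1}.$$

Together with $w^2p_i(x+1)\le\beta wp_i(x)$, this shows that $E\sigma_i\le E\{[X_i=x]\Psi(N_{i-1})\}$, where

$$\Psi(k)=\frac{\beta w}{k+1}+\frac{\beta w[k\ge1]}{k(k+1)}+\frac{\beta^2[k\ge2]}{k-1}.$$

Finally $\sum_i[X_i=x]\Psi(N_{i-1})=\sum_{k<N_n}\Psi(k)\le v(H_{N_n}+[N_n\ge1])$. So $d_x(\boldsymbol\varphi^R)\le v\lambda(S)$ by (3.3). ∎

Both bounds contain a term for every sample point, and they are large when the observations are widely spread. The Bayes rules, however, form a small class whatever the spread. We show this by the classical method for covering bounded analytic functions (Kolmogorov and Tikhomirov (1959)).

PROPOSITION 3.3. *Assume* (A0) *with $\beta=1$. For each $n\ge2$ there is a set $\mathcal F_n$ of rules with values in $[0,1]$ such that $\log|\mathcal F_n|\le C\log^3n$ and, for every prior $G$ on $\Omega$, some $f\in\mathcal F_n$ has Bayes risk at most $R(G)+C/n$.*

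PROOF. Put $m(x)=\int\theta^xh(\theta)\,G(d\theta)$. Apart from a term not involving $f$, the contribution of the point $x$ to the Bayes risk of $f$ is

$$g(x)\{m(x)f(x)^2-2m(x+1)f(x)\}.$$

The function $m$ is analytic and bounded by $1$ in the open right half plane. On the block $2^k\le x<2^{k+1}$, expand it about $x_k=3\cdot2^{k-1}$:

$$m(x)=\sum_{l\ge0}b_l\,(x/x_k-1)^l,\qquad|b_l|\le1,\quad|x/x_k-1|\le1/3 .$$

The bound on the real coefficients $b_l$ is Cauchy's estimate.

Let $d=\lceil(2s+3)\log_3n\rceil$. Discard the terms with $l>d$, and round the remaining coefficients, and also $m(0)$, to the nearest multiple of $3^{-d}$. This yields a function $\tilde m$ with $|\tilde m-m|\le\delta=2\cdot3^{-d}$ on $\{0,\dots,n^2\}$. There are $O(\log n)$ blocks, with at most $(2\cdot3^d+1)^{d+1}$ possibilities on each. So at most $\exp(C\log^3n)$ functions $\tilde m$ arise as $G$ varies.

For each $\tilde m$ define one rule $f$. If $x<n^2$, let $f(x)$ minimize $\tilde m(x)a^2-2\tilde m(x+1)a$ over $[0,1]$. If $x\ge n^2$, let $f(x)=1$. The points $x<n^2$ contribute at most $6\delta\sum_{x<n^2}g(x)\le C/n$ to the excess over $R(G)$. Treating $\theta>1-1/n$ and $\theta\le1-1/n$ separately, we see that the other points contribute at most

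$$\sup_\theta\,(1-\theta)^2P_\theta(X\ge n^2)\le n^{-2}+\sum_{x\ge n^2}g(x)e^{-x/n}\le Cn^{-2}.\qquad∎$$

We can now define the third procedure, $\hat{\boldsymbol\varphi}$. Rescale so that $\beta=1$, and put

$$\mu(f)=\sum_{n\ge2}\frac{[f\in\mathcal F_n]}{n(n-1)|\mathcal F_n|},\qquad B_0=\{w\le1\},\qquad B_k=\{2^{k-1}<w\le2^k\},\quad k\ge1 .$$

On $B_k$, let $\hat\varphi_i$ be the function $f_i$ of Theorem 2.1 with $B=B_k$ and $V=2^k$. The procedure does not depend on $n$.

PROPOSITION 3.4. *Under* (A0) *there is a constant $C$ such that, for all $n\ge2$, $\boldsymbol\theta$ and $W\ge\beta$,*

$$nD_n(\boldsymbol\theta,\hat{\boldsymbol\varphi})\le CW\log^3n+\beta^2\sum_{i=1}^nP(w(X_i)>W).$$

PROOF. Take $\beta=1$ and choose $f\in\mathcal F_n$ for the prior $G_n$. The total risk of $f$ over the first $n$ stages is at most $nR(G_n)+C$, and $\log(1/\mu(f))\le C\log^3n$. Apply (2.4) to each $B_k$ with $2^{k-1}<W$. The corresponding values of $V$ sum to at most $4W$. On the remaining sets $w>W$, and there we bound the loss by $1$. ∎

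We turn to lower bounds. The plan of perturbing a fixed prior in many directions is that of Polyanskiy and Wu (2021). In place of their use of Assouad's lemma we use the van Trees inequality, which retains constants and lets one random prior serve at all stages.

PROPOSITION 3.5. *Suppose $[0,1]\subset\Omega$. Let $\nu$ be a probability on $(0,1]$, and let $r_j$, $j\in J$, be finitely many real measurable functions with $\tau\sum_j|r_j|\le\eta<1$ a.e. $\nu$, where $\tau>0$. Define*

$$m(x)=\int\theta^x\,d\nu,\qquad f(x)=\frac{g(x)m(x)}{\sum_yg(y)m(y)},\qquad\psi(x)=\frac{m(x+1)}{m(x)},$$

$$u_j(x)=\frac{\int\theta^xr_j\,d\nu}{m(x)},\qquad I_j=\sum_xf(x)u_j(x)^2,\qquad\kappa=\frac{1+\eta}{1-\eta}.$$

*If the points $x_j$, $j\in J$, are distinct and $u_j(x_j)=0$, then*

$$n\mathcal M_n\ge\kappa^{-6}\sum_{j\in J}f(x_j)\psi(x_j)^2u_j(x_j+1)^2\int_0^n\frac{dt}{tI_j+\pi^2\tau^{-2}}. \tag{3.10}$$

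PROOF. For $z\in[-\tau,\tau]^J$, let $G_z$ be the probability proportional to $h^{-1}(1+\sum z_jr_j)\,d\nu$. Put $U=\sum z_ju_j$, so that $|U|\le\eta$. The marginal density and Bayes rule of $G_z$ are

$$f_z(x)=f(x)\frac{1+U(x)}{1+\sum_yf(y)U(y)},\qquad\psi_z(x)=\psi(x)\frac{1+U(x+1)}{1+U(x)} .$$

In particular $\kappa^{-1}f\le f_z\le\kappa f$. The score for $z_j$ is $u_j/(1+U)$ minus its mean, so one observation has Fisher information at most $\kappa^3I_j$. Since $u_j(x_j)=0$, the derivative

$$\frac{\partial\psi_z(x_j)}{\partial z_j}=\frac{\psi(x_j)u_j(x_j+1)}{1+U(x_j)}$$

does not depend on $z_j$.

Give the $z_j$ independent densities $\tau^{-1}\cos^2(\pi z_j/2\tau)$ on $[-\tau,\tau]$. For a scalar parameter with this density, the van Trees inequality (Gill and Levit (1995)) states that any estimate of a continuously differentiable function $\chi$ has Bayes mean squared error at least $(E\chi')^2/(E\mathcal I+\pi^2\tau^{-2})$, where $\mathcal I$ is the Fisher information of the data. Its regularity conditions hold here because the densities are positive and smooth with bounded scores. Applying it with the other coordinates fixed, and then averaging over them, gives

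$$E(\varphi_i(x_j)-\psi_z(x_j))^2\ge\frac{\kappa^{-2}\psi(x_j)^2u_j(x_j+1)^2}{(i-1)\kappa^3I_j+\pi^2\tau^{-2}} .$$

Now average (1.3) over $z$, keep only the points $x_j$, and use $f_z\ge\kappa^{-1}f$. Bounding the sum over $i$ below by an integral gives (3.10). ∎

LEMMA 3.1. *For $0<b\in\Omega$ and $t\ge1$, $\Lambda_b(t)\ge\frac12b^2\log^2t$.*

PROOF. Put $y_x=tg(x)b^x$, so that $y_0=t$ and $y_x\to0$. Since $r-1\ge\log r$,

$$t\Lambda_b'(t)=b^2\sum_x\frac{y_x}{1+y_{x+1}}\ge b^2\sum_x\log\frac{1+y_x}{1+y_{x+1}}=b^2\log(1+t).$$

Divide by $t$ and integrate. ∎

The next proof moves single moments of the prior by means of orthogonal polynomials. Roueff and Rydén (2005) use such polynomials for estimating mixing densities in these families.

PROPOSITION 3.6. *For each $\epsilon\in(0,1)$ there is a $c_\epsilon>0$, depending on $\epsilon$ alone, with the following property. If $b\in\Omega$ and $0<b<c_\epsilon\rho$, then for all large $n$*

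$$n\mathcal M_n\ge(1-\epsilon)\Lambda_b(n^{1-\epsilon}).$$

PROOF. Rescale so that $b=1$. Choose $\eta\in(0,1)$ with $\kappa^{-7}>1-\epsilon$, and put

$$A=(36/\eta)^2,\qquad\delta=\frac{\epsilon}{2\log\{A^2/(1-\eta)\}},\qquad c_\epsilon=e^{-2/\delta},\qquad K=\lceil\delta\log n\rceil .$$

The hypothesis now reads $\rho>e^{2/\delta}$, and it implies

$$\sum_{x\ge K}g(x)=O(e^{-2K/\delta})=O(n^{-2}). \tag{3.11}$$

Let $\nu$ be uniform on $[1-\eta,1]$. In the notation of Proposition 3.5,

$$\psi\ge1-\eta,\qquad h(1)(1-\eta)^xg(x)\le f(x)\le g(x). \tag{3.12}$$

The orthonormal polynomials of $\nu$ are

$$e_k(\theta)=(2k+1)^{1/2}\,\mathsf P_k\big((2\theta-2+\eta)/\eta\big)=\sum_jc_{kj}\theta^j ,$$

where $\mathsf P_k$ is the Legendre polynomial. Laplace's integral gives $|\mathsf P_k(\zeta)|\le(2|\zeta|+1)^k$ for complex $\zeta$. Hence $|e_k|\le(18/\eta)^k$ on the closed unit disc, and by Cauchy's estimate $|c_{kj}|$ has the same bound.

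For $1\le j\le K$ set $r_j=m(j)\sum_{k=0}^Kc_{kj}e_k$. If $Q$ is a polynomial of degree at most $K$, then $\int Qr_j\,d\nu$ is $m(j)$ times the coefficient of $\theta^j$ in $Q$, because this holds for each $e_k$. Consequently

$$u_j(x)=[x=j]\quad(0\le x\le K),\qquad\sum_j|r_j|\le K(K+1)(18/\eta)^{2K}\le A^K .$$

Apply Proposition 3.5 with $\tau=\eta A^{-K}$ and $x_j=j-1$. We have $I_j\le f(j)+A^{2K}\sum_{x>K}g(x)$. By (3.11), for large $n$ and $0\le t\le n$,

$$tI_j+\pi^2\tau^{-2}\le tf(j)+11\tau^{-2}.$$

Also $f(j-1)\psi(j-1)^2=f(j)w(j-1)\psi(j-1)$. So (3.10) and (3.12) give

$$n\mathcal M_n\ge\kappa^{-7}\sum_{j=1}^Kw(j-1)\log\{1+n\tau^2f(j)/11\}.$$

By (3.12) and the choice of $\delta$, for large $n$ and all $j\le K$,

$$n\tau^2f(j)/11\ge cn^{1-\epsilon/2}g(j)\ge n^{1-\epsilon}g(j).$$

The terms of $\Lambda_1(n^{1-\epsilon})$ with $x\ge K$ sum to at most $n\sum_{x\ge K}g(x)=o(1)$. Since $\Lambda_1(n^{1-\epsilon})\to\infty$ and $\kappa^{-7}>1-\epsilon$, the assertion follows. ∎

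The propositions combine into four theorems. Write $D_n^*=\sup_{\boldsymbol\theta}|D_n(\boldsymbol\theta,\boldsymbol\varphi^*)|$ and $\Sigma_n=\sum_x\lambda(nq(x))$. Since $S_n\le nq$, Proposition 3.1 gives

$$nD_n^*\le\Lambda_\beta(e^8n)+\beta^2\Sigma_n,\qquad\Lambda_\beta(e^8n)=\beta\sum_xw(x)\,\lambda\big(n\beta q(x)/w(x)\big). \tag{3.13}$$

THEOREM 3.1. *Assume* (A1). *Then*

(a) $D_n^*=o(1)$;

(b) *under* (A2) *and* (A3), $D_n^*=o(n^{-1/2})$;

(c) *under* (A2$^+$) *and* (A3$^-$), $D_n^*=O(n^{-1/2}\log^{1/2}n)$;

(d) *under* (A2$^+$) *and* (A3$'$), $D_n^*=O(n^{-2/3}\log^{1/3}n)$.

PROOF. For $0<a\le1$, the ratio $\lambda(s)/s^a$ is bounded and tends to $0$ as $s\to\infty$. Divide (3.13) by $n^a$. Each term then tends to zero and is dominated by $C(w^{1-a}q^a+q^a)$. Dominated convergence with $a=1$ gives (a), and with $a=\frac12$ gives (b).

Under (A2$^+$) there is a $K=O(\log n)$ with $n\sum_{x\ge K}q(x)\le1$. The terms with $x\ge K$ contribute $O(1)$ to (3.13), and $\Sigma_n=O(\log^2n)$. Taking $a=\frac12$ and then $a=\frac13$, Hölder's inequality bounds the rest of $\Lambda_\beta(e^8n)$ by each of

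$$Cn^{1/2}\sum_{x<K}(wq)^{1/2}\le C(nK)^{1/2}\Big(\sum wq\Big)^{1/2},$$

$$Cn^{1/3}\sum_{x<K}(wq^{1/2})^{2/3}\le C(nK)^{1/3}\Big(\sum wq^{1/2}\Big)^{2/3}.$$

These give (c) and (d). ∎

THEOREM 3.2. *Assume* (A1) *and $\rho=\infty$. For each $\epsilon\in(0,1)$ and all large $n$,*

$$(1-\epsilon)\Lambda_\beta(n^{1-\epsilon})\le n\mathcal M_n\le nD_n^*\le(1+\epsilon)\Lambda_\beta(e^8n). \tag{3.14}$$

*In particular, both $\mathcal M_n$ and $D_n^*$ equal $n^{-1+o(1)}\Lambda_\beta(n)$. If $t\mapsto\Lambda_\beta(e^t)$ is regularly varying at infinity, then*

$$\mathcal M_n\sim D_n^*\sim\Lambda_\beta(n)/n .$$

PROOF. The lower bound is Proposition 3.6 with $b=\beta$. For any $\delta>0$, the terms of $\Sigma_n$ with $x\ge\delta\log n$ sum to $o(1)$, because $\rho=\infty$. Each other term is at most $\log n+C$. Thus $\Sigma_n=o(\log^2n)$, and the upper bound follows from (3.13) and Lemma 3.1.

Concavity gives $\Lambda_\beta(n^{1-\epsilon})\ge n^{-\epsilon}\Lambda_\beta(n)$ and $\Lambda_\beta(e^8n)\le e^8\Lambda_\beta(n)$, which proves the second assertion. Under regular variation with index $a$, we have $\Lambda_\beta(n^{1\pm\epsilon})/\Lambda_\beta(n)\to(1\pm\epsilon)^a$. Since $e^8n\le n^{1+\epsilon}$ eventually, the last assertion follows on letting $\epsilon\to0$. ∎

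THEOREM 3.3. *For every family* (1.1), *$\mathcal M_n\ge cn^{-1}\log^2n$ for all large $n$. If* (A1) *and* (A2$^+$) *hold and $w$ is bounded, then $\mathcal M_n$ and $D_n^*$ are both of exact order $n^{-1}\log^2n$.*

PROOF. For the lower bound, use Proposition 3.6 with $\epsilon=\frac12$ and a small $b$, followed by Lemma 3.1. When $w$ is bounded, (3.4) gives $nD_n^*\le C\Sigma_n$, and $\Sigma_n=O(\log^2n)$ under (A2$^+$). ∎

THEOREM 3.4. (a) *If* (A0) *holds and $w$ is bounded, then*

$$\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\hat{\boldsymbol\varphi})=O(n^{-1}\log^3n).$$

(b) *If* (A1) *holds and $\sum w^rq<\infty$ for some $r>0$, then*

$$\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\hat{\boldsymbol\varphi})=O\big((n^{-1}\log^3n)^{r/(r+1)}\big).$$

*In particular,* (A1) *and* (A3$'$) *alone give the order $n^{-2/3}\log^2n$.*

PROOF. For (a), take $W=\beta\vee\sup w$ in Proposition 3.4. For (b), $p_\theta\le q$ implies $P(w(X_i)>W)\le W^{-r}\sum w^rq$, and we take $W=\beta\vee(n/\log^3n)^{1/(r+1)}$. Finally, (A3$'$) implies $\sum w^2q<\infty$. ∎

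3.3. *Examples and remarks.* Theorem 3.1 strengthens all five theorems in Section 3 of Gilliland (1968), for the same procedure and with the same two-sided conclusion. Part (a) contains his Theorems 3.1 and 3.3, and gives uniformity without bounding $\theta$ away from zero. Part (b) replaces $O$ by $o$ in his Theorem 3.2 under fewer assumptions. Parts (c) and (d) have the hypotheses of his Theorems 3.4 and 3.5, whose rates are $n^{-1/3}\log n$ and $n^{-1/2}$.

The next example shows that no procedure can improve the exponents in Theorem 3.1(b)–(d) or Theorem 3.4(b).

EXAMPLE 3.2. Fix $r>0$, put $a=1+1/r$, and let $g(x)=\exp(1-a^x-x^2)$. Then $\rho=\infty$, and

$$\log w(x)=a^x/r+2x+1,\qquad w(x)^rq(x)=\beta^x\exp\{1-x^2+r(2x+1)\}.$$

Every positive power of $w^rq$ is summable. Thus (A2) and (A2$^+$) hold for all $r$, (A3) and (A3$^-$) hold for $r=1$, and (A3$'$) holds for $r=2$.

Let $n=\lceil1/q(x+1)\rceil$ with $x\to\infty$. Then $\log n\sim a^{x+1}$ and $\Lambda_\beta(n)\ge\beta w(x)\log2=n^{1/(r+1)+o(1)}$. By Theorem 3.2, along this sequence of $n$,

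$$\mathcal M_n\ge n^{-r/(r+1)-o(1)} .$$

EXAMPLE 3.3. Let $g(x)=(x!)^{-a}$ with $a>0$. Then

$$\Lambda_\beta(t)=\beta\sum_{j\ge1}j^a\log\{1+t\beta^j(j!)^{-a}\}.$$

Put $k=\log t/(a\log\log t)$. By Stirling's formula, $\log\{\beta^j(j!)^{-a}\}=-(j/k+o(1))\log t$ uniformly for $j\le2k$, and the terms with $j>2k$ sum to $o(1)$. Hence $\Lambda_\beta(t)\sim\beta k^{a+1}\log t\int_0^1u^a(1-u)\,du$. Theorem 3.2 gives

$$\mathcal M_n\sim D_n^*\sim\frac{\beta\,(\log n)^{a+2}}{(a+1)(a+2)\,n\,(a\log\log n)^{a+1}} .$$

The case $a=1$ is the Poisson formula of Section 1. In that case Proposition 3.2 yields

$$n\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi^R)\le\Lambda_\beta(e^8n)+\beta(1+\beta)\Sigma_n\sim\Lambda_\beta(n).$$

So the original rule of Robbins, used sequentially, attains the minimax constant $\beta/6$ for all $\beta$ simultaneously.

The last example shows that the third logarithm in Theorem 3.4(a) cannot be removed.

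EXAMPLE 3.4. For $d=2,4,8,\dots$ and integers $d^2\le l<2d^2$, let $y_{dl}=\lceil e^{l/d}\rceil$. Define

$$g(x)=2^{-x}+\sum_{d,l}d^{-3}\,2^{-(x+1-y_{dl})}[x+1\ge y_{dl}].$$

Then $g(0)=1$, $\sum g=4$ and $w\le2$, and (A1) holds with $\beta=1$. We show that $\mathcal M_n\ge cn^{-1}\log^3n$ for large $n$.

Let $d$ be the largest power of $2$ not exceeding $(\log n)/52$, and write $y_l=y_{dl}$. In Proposition 3.5 take $J=\{j:4d^2/3\le j\le5d^2/3\}$ and $x_j=y_j-1$. These points are distinct for large $d$. Let $\nu$ be uniform on $(0,1)$. Then

$$m(x)=\frac1{x+1},\qquad\psi\ge\frac12,\qquad\frac{g(x)}{4(x+1)}\le f(x)\le\frac{g(x)}{x+1}.$$

*The perturbations.* With $\operatorname{sinc}v=(\sin v)/v$, put

$$F(v)=\sin(\pi v)\,\operatorname{sinc}(v)\,\{\operatorname{sinc}(v/d)\}^d .$$

This is the Fourier transform of a complex measure of total variation at most $1$ on $[-\pi-2,\pi+2]$. For real $\omega$, with $\mathrm i=\sqrt{-1}$,

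$$(x+1)\int_0^1\theta^x\,\frac{(\log(1/\theta))^{-\mathrm i\omega}}{\Gamma(1-\mathrm i\omega)}\,d\theta=(x+1)^{\mathrm i\omega},\qquad|\Gamma(1-\mathrm i\omega)|^{-2}=\frac{\sinh\pi\omega}{\pi\omega}\le e^{\pi|\omega|}.$$

Set $\omega=d\xi$, multiply the identity by $y_j^{-\mathrm i\omega}$, integrate in $\xi$ against that measure, and take real parts. This produces functions $r_j$ with

$$|r_j|\le e^{\pi(\pi+2)d/2}\le e^{9d},\qquad u_j(x)=F\big(d\log\{(x+1)/y_j\}\big).$$

For large $d$ we may take $\tau=e^{-10d}$ and $\eta=\frac12$. Moreover $u_j(x_j)=0$ and $u_j(x_j+1)\ge d/y_j$. With $t_j=d^{-1}y_j^{-3}$ it follows that

$$f(x_j)\psi(x_j)^2u_j(x_j+1)^2\ge t_j/16,\qquad t_j\ge e^{-6d}. \tag{3.15}$$

*The information.* We claim that $I_j\le Ct_j$. The function $g$ is a sum of geometric sequences. Each starts at some $x+1=y$ with some initial weight, and these weights total $2$. Thus $I_j$ is at most the weighted sum, over starting points $y$ and over $k\ge0$, of

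$$2^{-k}F(v)^2/y,\qquad v=d\log\{(y+k)/y_j\}.$$

Since $|F|\le1$, the terms with $k>d^2$ total at most $2^{1-d^2}$. A starting point not belonging to the present $d$ has $y\le e^d+1$ or $y\ge e^{2d}$. For such a point and $k\le d^2$ we have $|v|\ge d^2/4$, so $|F(v)|\le(4/d)^d$. Both groups of terms therefore total $o(e^{-6d})$.

There remain the terms with $y=y_l$ and $k\le d^2$. For these,

$$|v-(l-j)|\le d(k+1)e^{-(l\wedge j)/d}\le\tfrac12 .$$

The first inequality bounds $|\sin\pi v|/\pi$, because $l-j$ is an integer. With $u=|v|/d\le d$ we obtain

$$\frac{F(v)^2}{y_l}\le\frac{Cd^2(k+1)^2}{y_j^3\,(1+|l-j|)^2}\;e^{3u}(\operatorname{sinc}u)^{2d}.$$

The factor $e^{3u}(\operatorname{sinc}u)^{2d}$ is at most $e^{15}$ for $u\le5$, and at most $(e^3/25)^d\le1$ for $5\le u\le d$. Multiplying by $d^{-3}2^{-k}$ and summing over $k$ and $l$ proves the claim.

Now (3.10) and (3.15) give

$$n\mathcal M_n\ge c|J|\log(1+ne^{-26d}/\pi^2)\ge c\log^3n .$$

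By Theorem 3.4(a), $\mathcal M_n$ has exact order $n^{-1}\log^3n$ for this family.

For the negative binomial family $w(x)=(x+1)/(x+a)$ is bounded, so Theorem 3.3 gives the exact order $n^{-1}\log^2n$ for each $\beta<1$. For both families of Example 3.1, where $\beta=\rho$, the minimax regret lies between $cn^{-1}\log^2n$ and $Cn^{-1}\log^3n$. We have not closed this gap, nor found the minimax constant when $\rho<\infty$.

The logarithmic factors in Theorem 3.1(c), (d) and Theorem 3.4(b) are not claimed to be sharp. The bounds for $\boldsymbol\varphi^R$ and $\hat{\boldsymbol\varphi}$ are one-sided, so they leave open that these procedures do substantially better than $R(G_n)$ on some sequences. Finally, $\hat{\boldsymbol\varphi}$ serves to show what rate is attainable and is not computationally practical as it stands.
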